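# Which drift is hardest? Exact regret for online robust non-stationary estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for online robust estimation measure distribution shift by the path length $\Phi_T$ of the unknown parameter, which charges a slow slide and a sudden jump alike. We ask how an adversary should spend this budget. Rates cannot separate the two kinds of drift, so we determine the leading constant of the minimax regret for high-dimensional mean estimation. For squared error the answer is $1.153\ldots\,\sigma^{4/3}T^{1/3}\Phi_T^{2/3}$, where the constant is $\max_{x\ge4}\ln x/(x-2)^{1/3}$. It is attained by equal jumps at equal intervals, and drift whose speed is bounded by any multiple of its average is strictly easier. For un-squared error we give a variational formula for the constant, locate it within $4\%$, and prove that steady drift is again not the hardest. One estimator approaches both constants without knowing $\Phi_T$, under finite variance and a growing number of adversarial corruptions. The main tool is a sharp elliptical potential inequality for paths of given length, which we derive from the spectrum of a vibrating string.

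## 1 Introduction

Sankararaman and Narayanaswamy [18] study the online estimation of a drifting parameter from heavy-tailed and corrupted data. Their anomaly detection experiment mixes abrupt changes of digit with a slow rotation, and their bounds see both only through the path length $\Phi_T$. This raises a question: *for a given path length, which kind of drift costs the estimator most?*

Steady drift is the natural guess. Tracking a target of speed $v$ costs an error of order $v^{1/3}$ per round. Both this and its square are concave in $v$, so Jensen's inequality favors constant speed. We show that the guess is wrong. The adversary gains by varying its speed on the time scale of the estimator's own averaging window, and under squared error it does best by moving only in jumps.

### 1.1 Problem Setup

We use the mean estimation case of the model in [18]. Let $\Theta\subset\mathbb R^d$ be the ball of diameter $\mathcal D$ about the origin. An oblivious adversary fixes distributions $\mathbb P_1,\dots,\mathbb P_T$ with means $\theta_t^*\in\Theta$.

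**Sequential interaction protocol:** In round $t$, an independent sample $Z_t\sim\mathbb P_t$ is drawn. The estimator sees $X_t=Z_t+C_t$ and outputs $\theta_t$. The corruption $C_t$ is causal, meaning that it may depend on $Z_1,\dots,Z_t$ and on earlier outputs.

**Regret, drift and corruptions:** With $l_t=\|\theta_t-\theta_t^*\|$ and $q\in\{1,2\}$, let
$$\mathrm{Reg}^{(q)}_T=\sum_{t=1}^T l_t^q,\qquad \Phi_T=\sum_{t=2}^T\|\theta_t^*-\theta_{t-1}^*\|,\qquad \Lambda_T=\sum_{t=1}^T\mathbf 1(C_t\ne0).$$
The regret of [18] is $\mathrm{Reg}^{(1)}_T$. The excess-risk regret of their Remark 4.9 is $\frac12\mathrm{Reg}^{(2)}_T$.

### 1.2 Main Contributions

1. **The exact regret and the hardest drift.** Theorem 5.3 gives the minimax constant for $q=2$, a train of jumps that attains it, and a strict gap for every speed limit. To our knowledge, no exact constant was known for online estimation under a path-length budget.
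2. **Steady drift is never the worst case.** For both regrets, any freedom to vary the speed raises the constant (Theorem 4.2).
3. **An adaptive estimator.** Algorithm 1 approaches the minimax constant of both regrets without knowing the drift or the number of corruptions (Theorem 5.1).
4. **A sharp geometric inequality.** Theorem 5.2 bounds the log-determinant of a path by its length, with the best constant.

| Drift | Constant for $\mathrm{Reg}^{(2)}_T$ | Constant for $\mathrm{Reg}^{(1)}_T$ |
|---|---|---|
| Steady | $(12/\pi^2)^{1/3}=1.067\ldots$ | $(12/\pi^2)^{1/6}=1.033\ldots$ |
| Speed at most $A$ times the average, $1<A<\infty$ | strictly between rows 1 and 3 | strictly above row 1 |
| Unrestricted, as in [18] | $1.153\ldots$ | Equation (3), at most $1.074$ |

Table 1: Minimax regret in the units of Equation (1). Row 1 is a baseline obtained by classical water-filling.

**Organization of the Paper:** Section 2 makes the question precise and Section 3 gives the estimator. Sections 4 and 5 state the results for steady and for general drift. Sections 6–8 contain discussion, and Sections 9–11 contain the proofs.

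## 2 Formalizing the question

### 2.1 Model Assumptions

We fix $\sigma,\mathcal D>0$ and let $T\to\infty$. The parameters $d,\nu,\Phi,\Lambda$ may depend on $T$. Put
$$\tau=(\sigma T/\Phi)^{2/3},\qquad N=T/\tau .$$
Averaging over $\tau$ rounds balances noise against drift, and the stream contains $N$ such windows.

**Assumption 2.1 (Second moments).** The covariance $\Sigma_t$ of $\mathbb P_t$ satisfies $\mathrm{Tr}\,\Sigma_t\le\sigma^2$ and $\Sigma_t\preceq\nu I$.

**Assumption 2.2 (High dimension).** We have $d\ge\sigma^2/\nu$ and $\sigma^2/(\nu\ln T)\to\infty$.

**Assumption 2.3 (Budgets).** We have $\Phi_T\le\Phi$, and $\Lambda_T\le\Lambda$ almost surely. Moreover $\ln^3T=o(\tau)$ and $(1+\Lambda)\ln T=o(N)$.

For example, $\Phi=T^a$ is allowed for every $a\in(-\frac12,1)$, together with $o(T^{(1+2a)/3}/\ln T)$ corruptions.

### 2.2 Target benchmark

The natural units of regret are $R_q=T(\sigma^2/\tau)^{q/2}$, that is,
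$$R_1=\sigma^{2/3}T^{2/3}\Phi^{1/3},\qquad R_2=\sigma^{4/3}T^{1/3}\Phi^{2/3}.\tag{1}$$

For $A\in[1,\infty]$, let $\mathcal S_A$ be the class of adversaries that satisfy the assumptions and have $\|\theta_t^*-\theta_{t-1}^*\|\le A\Phi/T$ for all $t$. Thus $\mathcal S_1$ is steady drift, and $\mathcal S_\infty$ has no speed limit.

**Definition 2.4.** The *minimax constant* $c_q(A)$ is the infimum of all $c$ for which some sequence of estimators satisfies
$$\sup_{\mathcal S_A}\ \mathbb P\big[\mathrm{Reg}_T^{(q)}>cR_q\big]\to0 .$$

Our question is how $c_q(A)$ depends on $A$.

## 3 The Algorithm

Fix $\varepsilon\in(0,\frac12)$. Let $K=\lceil\varepsilon^{-2}\rceil$, and let $L$ be the least odd integer above $24\ln T$. The *scales* are $n=L,2L,4L,\dots$, up to $T$.

At scale $n$, block $i$ consists of the rounds $((i-1)n,in]$, and $Y_{n,i}$ is its sample mean. Split the block into $L$ equal buckets. Let $\mathrm{med}_{n,i}(u)$ be the median of the inner products of $u$ with the bucket means. For a subspace $V$, define the closed convex set
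$$\mathcal Q_{n,i}(V,r)=\{x\in\mathbb R^d:\ |\langle u,x\rangle-\mathrm{med}_{n,i}(u)|\le r\text{ for all unit }u\in V\}.$$
A projection onto an empty set is skipped.

**Algorithm 1** (inputs $\sigma,T,\varepsilon,\Theta$). In round $t$:

1. Set $x=0$.
2. For each scale $n$, from largest to smallest, with $i=\lfloor t/n\rfloor-1\ge1$:
   - Let $V=\mathrm{span}\{Y_{n,j}-x:\ \max(1,i-K)\le j<i\}$.
   - *Fine step:* project $x$ onto $\mathcal Q_{n,i}(V,\,2\varepsilon\sigma/\sqrt n)$.
   - *Coarse step:* project $x$ onto $\mathcal Q_{n,i}(\mathbb R^d,\,10\sigma/\sqrt n)$.
3. Output the projection of $x$ onto $\Theta$.

**Intuition:** Fresh high-dimensional noise is nearly orthogonal to $V$. The fine step therefore finds almost the best affine combination of recent block means, whatever the drift is. The coarse step limits the damage done by large jumps and corruptions.

## 4 Regret when the drift is steady

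**Theorem 4.1 (Baseline).** *For $q\in\{1,2\}$, we have $c_q(1)=(12/\pi^2)^{q/6}$.*

**Theorem 4.2 (Steady drift is not the hardest).** *For $q\in\{1,2\}$ and every $A>1$, we have $c_q(A)>c_q(1)$.*

### 4.1 Proof sketch

The hardest steady drift is a stationary Gaussian path with no frequencies above some $\omega$. We modulate its speed at frequency $2\omega$ with a small amplitude $\delta$. This carries more information per unit of path length. It also makes the error fluctuate, which lowers the un-squared regret. Both effects have order $\delta^2$, and the first is the larger.

## 5 Regret in the general case

Let $y_1,\dots,y_k$ be vectors in a Euclidean space of any dimension, and put $y_0=0$. Define
$$\phi_i=\|y_i-y_{i-1}\|,\qquad \ell=\sum_{i=1}^k\phi_i,\qquad \Gamma_i=I+\sum_{j\le i}y_jy_j^\top,\qquad p_i=y_i^\top\Gamma_i^{-1}y_i .$$
The matrix determinant lemma and the ridge regression formula give
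$$p_i=1-\frac{\det\Gamma_{i-1}}{\det\Gamma_i}=\min_{a\in\mathbb R^i}\Big\{\Big\|\sum_{j\le i}a_jy_j-y_i\Big\|^2+\|a\|^2\Big\}.\tag{2}$$
So $p_i$ is the risk of the best linear filter for this path, and $\sum_ip_i\le-\sum_i\ln(1-p_i)=\ln\det\Gamma_k$. Taking the supremum over all finite paths with $\ell>0$, let
$$c_q^\star=\sup\ \frac{\frac1k\sum_{i=1}^kp_i^{q/2}}{(\ell/k)^{q/3}}.\tag{3}$$

**Theorem 5.1 (Minimax regret).** *For $q\in\{1,2\}$, we have $c_q(\infty)=c_q^\star$. More precisely:*

- *If $c>c_q^\star$ and $\varepsilon$ is small enough, Algorithm 1 has $\mathrm{Reg}^{(q)}_T\le cR_q$ with probability tending to one, uniformly over $\mathcal S_\infty$.*
- *If $c<c_q^\star$, every estimator has $\mathrm{Reg}^{(q)}_T>cR_q$ with probability tending to one on some uncorrupted Gaussian stream in $\mathcal S_\infty$.*

Let $\mu=12.36\ldots$ be the root of $\ln\mu=3-6/\mu$ in $(12,13)$, and set
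$$c_\star=\frac{\ln\mu}{(\mu-2)^{1/3}}=\max_{x\ge4}\frac{\ln x}{(x-2)^{1/3}}=1.153\ldots$$

**Theorem 5.2 (Sharp elliptical potential inequality).** *Every path, in every dimension, satisfies*
$$\ln\det\Big(I+\sum_{i=1}^ky_iy_i^\top\Big)\le c_\star\,k^{1/3}\ell^{2/3}.$$
*No smaller constant is valid.*

**Theorem 5.3 (Jumps are hardest).** *We have $c_2(\infty)=c_\star$, while $c_2(A)<c_\star$ for every finite $A$.*

Cauchy–Schwarz in (3) gives $c_1^\star\le\sqrt{c_2^\star}$. Together with Theorem 4.2, this yields the following.

**Corollary 5.4 (Un-squared regret).** *We have $(12/\pi^2)^{1/6}<c_1(\infty)\le\sqrt{c_\star}<1.074$.*

### 5.1 Proof sketch and technical innovations

Theorem 5.2 maximizes over both the directions and the lengths of the steps, and the problem is not concave. Duality removes the directions. What remains is a sum over the eigenvalues of a string that carries a bead of mass proportional to $\phi_i$ at position $i$.

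The Lyapunov exponent of the string is nonnegative, and a weighted integral of it is fixed by the total mass and length. We construct a majorant of the summand that turns these two facts into an upper bound. The majorant touches the summand exactly on the spectrum of a string of equal, equally spaced beads, which makes the bound sharp.

## 6 Insights and remarks

**The shape of the hardest drift:** For $q=2$, the mean rests for $(\mu-2)^{1/3}\tau\approx2.18\,\tau$ rounds and then jumps by about $2.18\,\sigma/\sqrt\tau$. Consecutive jumps have cosine $1/(\mu-2)$, and all other pairs are orthogonal. Rare returns to the origin keep the path in $\Theta$.

**Change detection is not the difficulty:** The jump times in this construction are deterministic and may be announced in advance. The whole cost comes from learning where the mean went.

**Tuned SGD misses the constant:** On a straight stretch of speed $v=\Phi/T$, plain SGD with step size $\eta$ has steady-state risk $(1-\eta)^2v^2/\eta^2+\eta\sigma^2/(2-\eta)$. The minimum over $\eta$ is asymptotic to $3\cdot4^{-2/3}\sigma^2/\tau\approx1.19\,\sigma^2/\tau$. This exceeds what Algorithm 1, with small $\varepsilon$, pays per round on its worst stream.

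## 7 Related Work

The model is from [18]. The rate $T^{2/3}\Phi^{1/3}$ goes back to Besbes, Gur and Zeevi [3]. Baby and Wang [2] obtain the rate $R_2$ in one dimension, up to logarithms. Li et al. [13] settle the dimension dependence for exp-concave losses, also up to logarithms, and Gafni, Iyengar and Zeevi [9] study a budget on the number of change points. Bounds at this precision cannot separate the rows of Table 1.

Exact minimax constants begin with Pinsker [16] for ellipsoids. Donoho and Johnstone [6] treat Besov bodies offline, which determines the risk over total variation balls up to constants. The link between causal estimation and information is due to Yovits and Jackson [21] and Duncan [7], and least favorable spectra appear in robust Wiener filtering [17]. The value in Theorem 4.1 is a water-filling computation of this kind.

The closest work is that of No and Weissman [15], who identify minimax causal squared error in Gaussian noise with a channel capacity. In their language, Theorem 5.2 evaluates the high-dimensional capacity under a path-length constraint.

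Our estimator combines median-of-means regions [14] with adaptive window selection in the spirit of [10]. Blanchard, Fermanian and Marienwald [4] showed that oracle combinations of sample means can be learned when the effective dimension is large. The usual elliptical potential lemma [1] bounds the log-determinant through norms and dimension rather than length.

Krein [12] proved that, for given mass and length, the $n$-th eigenvalue of a string is smallest for $n$ equal, equally spaced beads. His extremal string changes with $n$, so summing his bounds gives $2/3$ where Equation (7) has the sharp value $0.476\ldots$. Point masses are also extremal in the Lieb–Thirring inequality of [11]. Lemma 9.2 is a form of the Thouless formula [19] and of a trace formula for strings (see [8]). Certifying optimality by an auxiliary function follows the pattern of linear programming bounds [5].

## 8 Conclusions and Open Problems

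Path length determines the rate of online estimation, but the way it is spent determines the constant. Steady drift is not the worst case for either regret, and for squared error a regular train of jumps is. Our results leave three questions open.

- What is $c_1^\star$, and does attaining it require jumps? We have only Equation (3) and Corollary 5.4.
- What are the constants in fixed dimension, or for general strongly convex losses?
- Algorithm 1 knows $\sigma$ and stores $O_\varepsilon(\log^2T)$ vectors, and we make no claim about its running time. Can the constants be reached with $O(d)$ time per round and no moment bound?

## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[2] D. Baby and Y.-X. Wang. Online forecasting of total-variation-bounded sequences. *NeurIPS*, 2019.

[3] O. Besbes, Y. Gur and A. Zeevi. Non-stationary stochastic optimization. *Oper. Res.*, 2015.

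[4] G. Blanchard, J.-B. Fermanian and H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.

[5] H. Cohn and N. Elkies. New upper bounds on sphere packings I. *Ann. of Math.*, 2003.

[6] D. Donoho and I. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 1998.

[7] T. Duncan. On the calculation of mutual information. *SIAM J. Appl. Math.*, 1970.

[8] J. Eckhardt and A. Kostenko. Trace formulas and inverse spectral theory for generalized indefinite strings. arXiv:2311.01189.

[9] T. Gafni, G. Iyengar and A. Zeevi. The cost of learning under multiple change points. arXiv:2602.11406.

[10] A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*, 1997.

[11] D. Hundertmark, E. Lieb and L. Thomas. A sharp bound for an eigenvalue moment of the one-dimensional Schrödinger operator. *Adv. Theor. Math. Phys.*, 1998.

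[12] M. G. Krein. On certain problems on the maximum and minimum of characteristic values and on the Lyapunov zones of stability. *Amer. Math. Soc. Transl.*, 1955.

[13] Y. Li et al. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187.

[14] G. Lugosi and S. Mendelson. Near-optimal mean estimators with respect to general norms. *Probab. Theory Related Fields*, 2019.

[15] A. No and T. Weissman. Minimax filtering regret via relations between information and estimation. *IEEE Trans. Inform. Theory*, 2014.

[16] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 1980.

[17] H. V. Poor. On robust Wiener filtering. *IEEE Trans. Automat. Control*, 1980.

[18] A. Sankararaman and B. Narayanaswamy. Online robust non-stationary estimation. *NeurIPS*, 2023.

[19] D. Thouless. A relation between the density of states and range of localization for one dimensional random systems. *J. Phys. C*, 1972.

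[20] N. Wiener and P. Masani. The prediction theory of multivariate stochastic processes I. *Acta Math.*, 1957.

[21] M. Yovits and J. Jackson. Linear filter optimization with game theory considerations. *IRE Nat. Conv. Rec.*, 1955.

## 9 Proof of Theorem 5.2

### 9.1 Reduction to a string

Fix masses $m_1,\dots,m_k>0$. Let $\mathsf M=\mathrm{diag}(m_i)$ and $M=\sum_im_i$. For $z\in\mathbb C$, define the $k\times k$ matrix $\Delta_z$ by
$$(\Delta_zx)_1=x_1-zx_k,\qquad(\Delta_zx)_i=x_i-x_{i-1}\quad(i\ge2).$$
Then $\det\Delta_z=1-z$. Put $H_z=\Delta_z^*\mathsf M^{-1}\Delta_z$.

Write $\mathbb E_z$ for the average over $z=e^{i\alpha}$ on the unit circle, and recall that $\mathbb E_z\ln|1-z|=0$. Let $\rho$ be the $\mathbb E_z$-average of the eigenvalue counting measure of $H_z$. It has mass $k$ and bounded support. Since $\det H_z=|1-z|^2/\det\mathsf M$, the function $\ln\lambda$ is $\rho$-integrable. Finally, for $\lambda>0$ let
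$$f(\lambda)=\sup_{s\ge0}\{\ln(1+s)-\lambda s\}=(\lambda-1-\ln\lambda)\mathbf 1(\lambda<1).$$

**Lemma 9.1.** $\ \ln\det\Gamma_k\le\sum_i\phi_i^2/m_i+\int f\,d\rho$.

*Proof.* Let $G$ be the matrix with rows $y_i-y_{i-1}$. Then $\Delta_0^{-1}G$ has rows $y_i$, so
$$\det\Gamma_k=\det(\Delta_0\Delta_0^*+GG^\top).\tag{4}$$
By Cauchy–Binet, $\det(\Delta_z\Delta_z^*+GG^\top)$ is a sum of squared moduli of polynomials in $z$. Its logarithm is therefore subharmonic. With $S_z=\Delta_z^{-1}GG^\top(\Delta_z^*)^{-1}$, the sub-mean inequality gives
$$\ln\det\Gamma_k\le\mathbb E_z\ln\det(\Delta_z\Delta_z^*+GG^\top)=\mathbb E_z\ln\det(I+S_z).$$
Apply Hadamard's inequality in an eigenbasis of $H_z$, and then the definition of $f$. This gives $\ln\det(I+S_z)\le\mathrm{Tr}(H_zS_z)+\mathrm{Tr}f(H_z)$. Finally, $\mathrm{Tr}(H_zS_z)=\mathrm{Tr}(\mathsf M^{-1}GG^\top)=\sum_i\phi_i^2/m_i$. ∎

**Lemma 9.2.** *The function $\gamma(x)=\int\ln|1-x/\lambda|\,d\rho(\lambda)$ is nonnegative on $\mathbb R$, and*
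$$\frac1\pi\int_{\mathbb R}\frac{\gamma(x^2)}{x^2}\,dx=\sqrt{kM}.$$

*Proof.* For $|z|=1$, the matrix $\Delta_z\Delta_z^*$ is the Laplacian of a cycle with a phase on one edge. In a determinant expansion, only the two full cycles depend on $z$. Hence
$$\det\mathsf M\,\det(H_z-x)=\det(\Delta_z\Delta_z^*-x\mathsf M)=2F(x)-2\cos\alpha$$
for a real polynomial $F$ with $F(0)=1$. Each principal minor of $\Delta_z\Delta_z^*$ of order $k-1$ equals $k$, so $F'(0)=-kM/2$. By Jensen's formula,
$$\gamma(x)=\mathbb E_z\ln|2F(x)-2\cos\alpha|=\operatorname{arccosh}\max\{|F(x)|,1\}.$$
Thus $\gamma\ge0$, and $\gamma(-s^2)/s\to\sqrt{kM}$ as $s\downarrow0$.

For $s,\lambda>0$, the Poisson formula gives
$$\ln(1+s^2/\lambda)=\frac1\pi\int_{\mathbb R}\frac{s\ln|1-x^2/\lambda|}{x^2+s^2}\,dx .$$
We integrate this against $\rho$. Fubini's theorem applies because
$$\big|\ln|1-x^2/\lambda|\big|\le|\ln\lambda|+\big|\ln|x-\sqrt\lambda|\big|+\big|\ln|x+\sqrt\lambda|\big|.$$
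Divide by $s$ and let $s\downarrow0$, using monotone convergence. ∎

### 9.2 The majorant

Let $b=4/\mu<\frac13$ and $c_0=(1-b/2)\sqrt b$. Define
$$h(x)=c_0-\big(1-\tfrac b2-x^2\big)\sqrt{(b-x^2)_+},\qquad g(\lambda)=\frac1\pi\int_{\mathbb R}\ln\Big|1-\frac{x^2}\lambda\Big|\,\frac{h(x)}{x^2}\,dx .$$
We have $0\le h\le c_0$ and $h(x)/x^2=O(1/(1+x^2))$. So Fubini's theorem and Lemma 9.2 give
$$\int g\,d\rho=\frac1\pi\int_{\mathbb R}\gamma(x^2)\frac{h(x)}{x^2}\,dx\le c_0\sqrt{kM}.\tag{5}$$

**Lemma 9.3.** *The function $g$ is positive and decreasing on $(0,\infty)$, and $g\ge f$.*

*Proof.* For $\mathrm{Im}\,\omega>0$, let $\tilde g(\omega)=\frac1\pi\int\log(1-x^2/\omega^2)\,h(x)x^{-2}dx$. This function is analytic, and its real part has boundary value $g(\omega^2)$ at $\omega>0$. We use three standard integrals:
$$\frac1\pi\int_{\mathbb R}\frac{dx}{\omega^2-x^2}=-\frac i\omega,\qquad\frac1\pi\int\frac{\sqrt{(b-x^2)_+}}{\omega^2-x^2}\,dx=1-\sqrt{1-\frac b{\omega^2}},\qquad\frac1\pi\int\sqrt{(b-x^2)_+}\,dx=\frac b2 .$$
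Writing $1-\frac b2-x^2=(1-\frac b2-\omega^2)+(\omega^2-x^2)$, we obtain
$$\frac\omega2\tilde g'(\omega)=\frac1\pi\int\frac{h(x)\,dx}{\omega^2-x^2}=-\frac{ic_0}\omega+\omega^2-1+\Big(1-\frac b2-\omega^2\Big)\sqrt{1-\frac b{\omega^2}} .$$
Take real parts on the positive axis. With $t=\sqrt{(1-b/\lambda)_+}$,
$$\lambda g'(\lambda)=\lambda-1+\big(1-\tfrac b2-\lambda\big)t.\tag{6}$$

The function $r(\lambda)=\ln\frac{1+t}{1-t}-(\lambda+2-b)t$ satisfies $\lambda r'(\lambda)=(1-\frac b2-\lambda)t$. So $g$ differs from $\lambda-1-\ln\lambda+r(\lambda)$ by a constant. As $\lambda\to\infty$, this expression tends to $\ln(4/b)-3+3b/2$, which is zero by the choice of $\mu$. Also $g(\lambda)=O(\lambda^{-1/2})$, because $h$ is bounded. Hence
$$g(\lambda)=\lambda-1-\ln\lambda+r(\lambda).$$

For $\lambda\le b$, the right side of (6) is negative. For $\lambda>b$, substituting $\lambda=b/(1-t^2)$ turns it into
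$$(1-t)\Big(\frac{b(2+t)}{2(1+t)}-1\Big)<0.$$
So $g$ decreases strictly to zero, and $g>0=f$ on $[1,\infty)$.

On $(0,b]$ we have $g=f$. On $[b,1]$ the difference $g-f=r$ first rises and then falls, with $r(b)=0$ and $r(1)=g(1)>0$. It is therefore nonnegative there too. ∎

### 9.3 Completing the proof

Lemma 9.1, Lemma 9.3 and (5) give
$$\ln\det\Gamma_k\le\sum_i\phi_i^2/m_i+c_0\sqrt{kM}.\tag{7}$$
By continuity we may assume that every $\phi_i>0$. With $m_i=\phi_i/\beta$, the right side is $\beta\ell+c_0\sqrt{k\ell/\beta}$. Its minimum over $\beta>0$ is $3(c_0^2/4)^{1/3}(k\ell^2)^{1/3}$, and
$$3(c_0^2/4)^{1/3}=\frac{3(\mu-2)^{2/3}}{\mu}=c_\star .$$

For sharpness, take an orthonormal family $\{e_i\}\cup\{e_i'\}$ and the steps
$$y_i-y_{i-1}=\sqrt{\mu-4}\,e_i+e_i'+e_{i-1}'.$$
Then $GG^\top$ is tridiagonal, with diagonal $\mu-2$ and off-diagonal $1$. The matrix in (4) is therefore diagonal, and $\det\Gamma_k=(\mu-1)\mu^{k-1}$. Since $\ell=k\sqrt{\mu-2}$, the ratio $\ln\det\Gamma_k/(k\ell^2)^{1/3}$ tends to $c_\star$. ∎

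**Corollary 9.4.** $c_2^\star=c_\star$.

*Proof.* The upper bound follows from $\sum_ip_i\le\ln\det\Gamma_k$. For the lower bound, replace each $y_i$ by $n$ consecutive copies of $y_i/\sqrt n$. This preserves the final determinant and $k\ell^2$. As $n\to\infty$ we have $\max_ip_i\to0$, so $\sum_ip_i$ tends to the log-determinant. ∎

### 9.4 Paths with a speed limit

**Lemma 9.5.** *If every $\phi_i\le u$, then $\ln\det\Gamma_k\le k\big((12u^2/\pi^2)^{1/3}+u^2/4\big)$.*

*Proof.* Use equal masses $m$ with $1/m=\beta+\frac14$ and $\beta>0$. The eigenvalues of $H_z$ are $\frac4m\sin^2\frac{\alpha+2\pi j}{2k}$ for $0\le j<k$. Therefore
$$\int f\,d\rho=\frac k\pi\int_0^1\frac{f(\omega^2)\,d\omega}{\sqrt{1/m-\omega^2/4}}\le\frac{4k}{3\pi\sqrt\beta}.$$
Insert this in Lemma 9.1 and minimize over $\beta$. ∎

**Lemma 9.6.** *For each finite $A\ge1$ there is $\delta_A>0$ with the following property. If every $\phi_i\le A\ell/k$ and $1/\delta_A\le(k\ell^2)^{1/3}\le\delta_Ak$, then*
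$$\ln\det\Gamma_k\le(c_\star-\delta_A)(k\ell^2)^{1/3}.$$

*Proof.* An arbitrarily small perturbation removes zero steps, at the cost of adjusting $\delta_A$. Use the optimal masses of Section 9.3. Then $m_i\le AM/k$, and $Z=\sqrt{kM}$ is a fixed multiple of $(k\ell^2)^{1/3}$.

Let $J=3\lceil(1+c_0/g(1))Z\rceil$. For small $\delta_A$ we have $Z\ge1$ and $J\le k/(2A)$. So we can greedily cut out $J$ consecutive runs of indices, each of mass between $M/(2J)$ and $M/J$. Each run has at least $k/(2AJ)$ indices.

Group the runs in triples. For each triple, let $x$ rise from $0$ to $1$ on the first run, stay at $1$ on the second, and return to $0$ on the third. Its increments are proportional to the masses, and it vanishes elsewhere. Then
$$x^*H_zx\le4J/M,\qquad \|x\|^2\ge k/(2AJ).$$
These vectors have disjoint supports, and so do their images under $\Delta_z$. By the min-max principle, every $H_z$ has $J/3$ eigenvalues at most $8AJ^2/Z^2$. This is at most $B=72A(2+c_0/g(1))^2$.

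By (5), $\rho((0,1])\le c_0Z/g(1)$. Hence $\rho((1,B])\ge Z$, and $\int(g-f)\,d\rho\ge g(B)Z$. This amount can be subtracted from the right side of (7). ∎

## 10 Proofs of the upper bounds

From now on we rescale so that $\sigma=1$. Then $\Phi=N/\sqrt\tau$ and $R_2=N$. We hold $\varepsilon$ fixed as $T\to\infty$. The symbol $o_\varepsilon(1)$ denotes a quantity that depends only on $\varepsilon$ and vanishes with it.

### 10.1 Bounds for a single round

The following lemma is the argument of [14].

**Lemma 10.1.** *Let $\zeta_1,\dots,\zeta_L$ be independent centered vectors with $\mathbb E\|\zeta_j\|^2\le a^2$ and covariance at most $s^2I$. Let $r=8(a/\sqrt L+s)$. With probability at least $1-e^{-L/8}$, we have $|\mathrm{median}_j\langle u,\zeta_j\rangle|\le r$ for all unit $u$.*

*Proof.* Let $W=\sup_u\frac1L\sum_j\min\{\langle u,\zeta_j\rangle_+/r,1\}$. Symmetrization and contraction give $\mathbb EW\le s/r+2a/(r\sqrt L)\le\frac14$. By bounded differences, $W<\frac12$ with probability at least $1-e^{-L/8}$. On that event, for every $u$, fewer than half of the inner products reach $r$. Apply this to $u$ and $-u$. ∎

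In round $t$, scale $n$ tests on block $i=\lfloor t/n\rfloor-1$. All data used at larger scales precede this block, because $2n(\lfloor t/2n\rfloor-1)\le(i-1)n$. Since corruptions are causal, $V$ is independent of the noise $Z_s-\theta_s^*$ in the block.

Apply Lemma 10.1 to the bucket means of this noise, and also to their projections on $V$. For large $T$, the two radii satisfy
$$\frac{8(1+\sqrt{\nu L})}{\sqrt n}\le\frac9{\sqrt n},\qquad\frac{8(\sqrt{\nu K}+\sqrt{\nu L})}{\sqrt n}\le\frac\varepsilon{\sqrt n}.$$
With probability at least $1-2/T$, both conclusions hold for all $t$ and $n$. We work on this event.

Let $D_t(n)=\sum_{t-4n<s\le t}\|\theta_s^*-\theta_{s-1}^*\|$. Call $(t,n)$ *$a$-calm* if $t>4n$, no round in $(t-4n,t]$ is corrupted, and $D_t(n)\le a/\sqrt n$. Calmness passes to smaller scales, and
$$\#\{t:(t,n)\text{ is not }a\text{-calm}\}\le4n(1+\Lambda+\Phi\sqrt n/a).\tag{8}$$
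If $(t,n)$ is $1$-calm, the coarse set contains $\theta_t^*$. If it is $\varepsilon$-calm, so does the fine set. Projection onto a convex set that contains $\theta_t^*$ cannot increase the error.

**Lemma 10.2.** *Let $\kappa=400+32\log_2(1/\varepsilon)$.*

*(a) If $(t,n)$ is $1$-calm, then $l_t^2\le\kappa/n$.*

*(b) Suppose $(t,n)$ is $\varepsilon$-calm. Let $j=\lfloor t/n\rfloor-2$, and let $\bar\theta_j$ be the average of $\theta^*$ on block $j$. Then*
$$l_t\le\mathrm{dist}\big(\bar\theta_j,\ \mathrm{aff}\{Y_{n,i}:\max(0,j-K)<i\le j\}\big)+5\varepsilon/\sqrt n .$$

*Proof.* A fine step changes only the $V$-component of $x$.

(a) After the coarse step at scale $n$, the error is at most $20/\sqrt n$. It can increase only in a fine step at a scale $n'<n$ with $\varepsilon/\sqrt{n'}<D_t(n')\le1/\sqrt n$. There are at most $2\log_2(1/\varepsilon)$ such scales. After such a step, the $V$-component of the error is at most $3\varepsilon/\sqrt{n'}+D_t(n')\le4/\sqrt n$. So each one adds at most $16/n$ to the squared error.

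(b) After the fine step at scale $n$, the $V$-component of the error is at most $4\varepsilon/\sqrt n$. The other component has norm $\mathrm{dist}(\theta_t^*,x+V)$, and $x+V$ contains the stated affine hull. Also $\|\theta_t^*-\bar\theta_j\|\le\varepsilon/\sqrt n$. No later step increases the error. ∎

### 10.2 Summing over rounds

Let $w$ be the scale in $(\varepsilon\tau/2,\varepsilon\tau]$. Group its blocks into *epochs* of $K$ blocks, and discard a final incomplete epoch. To each epoch attach the path
$$y_i=\sqrt w\,(\bar\theta_i-\bar\theta_1),\qquad 1\le i\le K,$$
where blocks are numbered within the epoch. By the triangle inequality, the lengths of these paths sum to at most $\sqrt w\,\Phi$. In $\mathcal S_A$, every step is at most $Au$, where $u=(w/\tau)^{3/2}$. Put
$$W_q=w^{1-q/2}\sum_{\text{epochs}}\ \sum_{i=1}^Kp_i^{q/2}.$$

**Lemma 10.3.** *With probability tending to one, uniformly over $\mathcal S_\infty$,*
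$$\big(\mathrm{Reg}_T^{(q)}/R_q\big)^{1/q}\le(W_q/R_q)^{1/q}+o_\varepsilon(1).$$

*Proof.* Call $t$ *regular* if $(t,w)$ is $\varepsilon$-calm and block $\lfloor t/w\rfloor-2$ lies in an uncorrupted epoch. By (8), the number of other rounds is at most $4\sqrt\varepsilon T+(K+4)w(1+\Lambda)$. For large $T$ this is at most $5\sqrt\varepsilon T$.

*Irregular rounds.* Let $n_1$ be the scale in $(\varepsilon^{1/3}\tau/2,\varepsilon^{1/3}\tau]$. If $(t,n_1)$ is $1$-calm, then $l_t^2\le\kappa/n_1$. Otherwise, let $n\le n_1$ be the smallest scale that is not $1$-calm. Then $l_t^2\le2\kappa/n$ if $n>L$, and $l_t\le\mathcal D$ if $n=L$. By (8) and Assumption 2.3, for large $T$,
$$\sum_{t\text{ irregular}}l_t^2\le\frac{5\kappa\sqrt\varepsilon T}{n_1}+8\kappa\sum_{\text{scales }n\le n_1}(1+\Lambda+\Phi\sqrt n)+4\mathcal D^2L(1+\Lambda+\Phi\sqrt L)=O(\kappa\varepsilon^{1/6})N .$$
This is $o_\varepsilon(1)R_2$. By Cauchy–Schwarz, the contribution to $\mathrm{Reg}^{(1)}_T$ is $o_\varepsilon(1)R_1$.

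*Regular rounds.* Within an epoch, let $\bar Z_i$ be the uncorrupted block means, and define
$$d_i=\min\big\{\sqrt\kappa,\ \sqrt w\,\mathrm{dist}(\bar\theta_i,\mathrm{aff}\{\bar Z_1,\dots,\bar Z_i\})\big\}.$$
By Lemma 10.2, a regular round has $l_t\le(d_i+5\varepsilon)/\sqrt w$ for its associated block $i$. Each block serves at most $w$ rounds. Minkowski's inequality gives
$$\Big(\sum_{t\text{ regular}}l_t^q\Big)^{1/q}\le\Big(w^{1-q/2}\sum_{\text{epochs}}\sum_id_i^q\Big)^{1/q}+5\sqrt{2\varepsilon}\,R_q^{1/q}.$$
The epoch sums are independent and bounded by $K\kappa$, and there are at most $N$ of them. By Chebyshev's inequality, replacing them by their expectations changes $w^{1-q/2}\sum\sum d_i^q$ by $o(R_q)$ in probability.

Now $\mathbb Ed_i^2\le\tilde p_i$, where $\tilde p_i$ is the minimum in (2) under the constraint $\sum_ja_j=1$. We claim that
$$\sum_{i=1}^K(\tilde p_i-p_i)\le1+\ln K.\tag{9}$$
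To see this, append a coordinate equal to $s$ to every $y_i$. The resulting values $\hat p_i\ge p_i$ increase to $\tilde p_i$ as $s\to\infty$. Since $y_1=0$, Fischer's determinant inequality gives
$$-\sum_{i\ge2}\ln(1-\hat p_i)\le\ln\det\Gamma_K+\ln\frac{1+Ks^2}{1+s^2}\le-\sum_{i\ge2}\ln(1-p_i)+\ln K .$$
The function $-\ln(1-p)$ has slope at least one, and $\tilde p_1=1$. This proves (9).

By Jensen's inequality and (9),
$$\mathbb E\sum_id_i^q\le\sum_ip_i^{q/2}+K\Big(\frac{1+\ln K}K\Big)^{q/2}.$$
After summing over epochs and multiplying by $w^{1-q/2}$, the last term contributes at most $(2\varepsilon(1+\ln K))^{q/2}R_q=o_\varepsilon(1)R_q$. ∎

### 10.3 The three upper bounds

There are at most $J=T/(Kw)$ epochs. Write the length of an epoch's path as $Kux$. The values $x$ then sum to at most $J$, and
$$w^{1-q/2}JKu^{q/3}=R_q.$$

**Theorem 5.1.** By (3), an epoch has $\sum_ip_i^{q/2}\le c_q^\star K(ux)^{q/3}$. Concavity gives $W_q\le c_q^\star R_q$.

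**Theorem 4.1.** In $\mathcal S_1$, Lemma 9.5 and Jensen's inequality give $W_q\le\big((12/\pi^2)^{1/3}+\varepsilon^2/4\big)^{q/2}R_q$.

**Theorem 5.3.** Let $A$ be finite, so that $x\le A$. If $x\ge\frac12$ and $\varepsilon$ is small, Lemma 9.6 applies with $2A$. Indeed, $Ku^{2/3}\ge1/(2\varepsilon)$ and $u^{2/3}\le\varepsilon$. If $x<\frac12$, Theorem 5.2 applies, and $x^{2/3}$ lies at least $\frac23-2^{-2/3}$ below its tangent $(1+2x)/3$.

So there is $\delta'\in(0,c_\star/3)$, depending only on $A$, such that every epoch has
$$\sum_ip_i\le Ku^{2/3}\Big(c_\star\frac{1+2x}3-\delta'\Big).$$
Summing gives $W_2\le(c_\star-\delta')R_2$.

In each case, apply Lemma 10.3 and let $\varepsilon\downarrow0$. ∎

## 11 Proofs of the lower bounds

Let $(\vartheta_t)$ be a centered scalar Gaussian sequence, and let $(\xi_t)$ be independent standard normals. Put
$$v_t^2=\mathrm{Var}(\vartheta_t-\vartheta_{t-1}),\qquad P_t=\mathrm{Var}(\vartheta_t\mid\vartheta_s+\xi_s,\ 1\le s\le t).$$

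**Lemma 11.1.** *Fix $\eta\in(0,1)$. Suppose that $\max_t\mathrm{Var}\,\vartheta_t\to0$, and that steps of lengths $(1+\eta)v_t$ obey the drift constraints of $\mathcal S_A$. Then for every estimator there is an uncorrupted Gaussian stream in $\mathcal S_A$ on which, with probability tending to one, $l_t^2\ge(1-\eta)P_t$ for all $t$.*

*Proof.* Let the coordinates of $\sqrt d\,\theta^*$ be independent copies of $\vartheta$, and let $\mathbb P_t=\mathcal N(\theta_t^*,I/d)$. The squared norms of $\theta_t^*$ and of its steps are the corresponding scalar variances times $\chi_d^2/d$.

Given the data up to time $t$, the vector $\theta_t^*$ is Gaussian with covariance $P_tI/d$. Among balls of a given radius, the one centered at its mean has the largest probability. Hence
$$\mathbb P[l_t^2<(1-\eta)P_t]\le\mathbb P[\chi_d^2<(1-\eta)d].$$
Since $d/\ln T\to\infty$, a union bound shows that, with probability $1-o(1)$, the path is admissible and all the loss bounds hold. Averaging over the prior yields a fixed admissible path. ∎

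### 11.1 Lower bound in Theorem 5.1

Fix a path $y_1,\dots,y_k$, and take centered Gaussians $G_1,\dots,G_k$ with covariances $\langle y_i,y_j\rangle$. Let $w=\lceil\tau((1+\eta)^3\ell/k)^{2/3}\rceil$. One *period* holds each value $G_i/\sqrt w$ for $w$ rounds.

Build $\vartheta$ from independent periods, each added to the final value of the previous one. Restart from zero after every $r=\lceil\eta^{-2}\rceil$ periods. The variances are $O(1/w)$. A restart adds at most $\sqrt r\,\|y_k\|/\sqrt w\le\eta r\ell/\sqrt w$ to $\sum_tv_t$. Therefore
$$\sum_tv_t\le(1+o(1))\frac{(1+\eta)T\ell}{kw^{3/2}}\le(1+o(1))\frac{\Phi}{(1+\eta)^2},$$
and Lemma 11.1 applies.

Revealing the offset of the current period, and all observations in the current hold, can only lower $P_t$. By (2), we then have $P_t\ge p_i/w$ during the $i$-th hold. So
$$\sum_tP_t^{q/2}\ge(1-o(1))(1+\eta)^{-q}\ \frac{\frac1k\sum_ip_i^{q/2}}{(\ell/k)^{q/3}}\ R_q .$$
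Let $\eta\downarrow0$ and take the supremum over paths. This completes Theorem 5.1. With Corollary 9.4 and Section 10.3, it also completes Theorem 5.3. ∎

### 11.2 Lower bounds in Theorems 4.1 and 4.2

Fix a bounded function $\psi\ge0$ on $[-1,1]$ and a small $\delta>0$. Let $n$ be a large integer, and put
$$\omega=\pi/n,\qquad s(x)=(x^{-2}-1)\mathbf 1(\delta^4\le|x|\le1),\qquad a(x)=x\psi(x).$$
Let $W$ be complex white noise with $dW(-x)=\overline{dW(x)}$. Define the real process
$$\vartheta_t=\sqrt{\frac\omega{2\pi}}\int\sqrt{s(x)}\,e^{i\omega xt}\big(1+\delta a(x)e^{2i\omega t}+\delta a(-x)e^{-2i\omega t}\big)\,dW(x)=\vartheta_t^0+\delta\zeta_t .$$
Here $\vartheta^0$ is stationary, and the law of $\vartheta$ has period $n$.

In this subsection $P_t$ conditions on the infinite past, which can only lower it. We write $P^0$ for its value under $\vartheta^0$, and $\langle\cdot\rangle$ for the average over a period. Constants in $O(\cdot)$ depend only on $\psi$, and all estimates hold for $n\ge n_0(\delta,\psi)$. Define
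$$(I_0,I_1,I_2,I_3)=\int_{-1}^1(1-x^2)\,\big(x^2\psi^2,\ (x+2)^2\psi^2,\ (x+2)\psi,\ \psi\big)\,dx .$$

**The speed.** Use $1-e^{-i\omega x}=i\omega x+O(\omega^2)$, and $x^2s(x)=1-x^2$ on the support of $s$. For a constant $c$ depending on $\psi$, this gives
$$v_t^2=\frac{2\omega^3}{3\pi}\Big(1+3\delta I_2\cos2\omega t+\tfrac32\delta^2I_1+c\,\delta^2\cos4\omega t+O(\delta^3)\Big).$$
Expanding the square root and then the cube root,
$$\langle v\rangle^{1/3}=\Big(\frac{2\omega^3}{3\pi}\Big)^{1/6}\Big(1+\delta^2\big(\tfrac14I_1-\tfrac3{16}I_2^2\big)+O(\delta^3)\Big).\tag{10}$$

**The mean of $P_t$.** We use the Wiener–Masani formula [20]. It states that if a stationary vector sequence has a spectral density matrix $F$ bounded above and away from zero, then its one-step prediction error covariance has log-determinant $\frac1{2\pi}\int_{-\pi}^\pi\ln\det F$.

Apply it to blocks of $n$ consecutive observations $\vartheta_t+\xi_t$. The determinant of the prediction error covariance is $\prod_{t=1}^n(1-P_t)^{-1}$. At frequency $\pi x$, the matrix $F$ is the identity plus a matrix of rank at most one and trace $s(x)(1+\delta^2a(x)^2+\delta^2a(-x)^2)$. Thus
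$$\langle-\ln(1-P)\rangle=\frac\omega{2\pi}\int_{-1}^1\ln\Big(1+s(x)\big(1+\delta^2a(x)^2+\delta^2a(-x)^2\big)\Big)dx .$$
Since $P_t\le\mathrm{Var}\,\vartheta_t\to0$ as $n\to\infty$, we obtain
$$P^0=\frac{2\omega}\pi\big(1+O(\delta^3)\big),\qquad\langle P\rangle=P^0\big(1+\tfrac12\delta^2I_0+O(\delta^3)\big).\tag{11}$$

**The fluctuation of $P_t$.** Let $1-E(x)$ be the response, at frequency $\omega x$, of the optimal causal filter for $\vartheta^0$. The observation minus its estimate is $1-P^0$ times the innovation, so it is white with variance $1-P^0$. Hence $|E|^2(1+s)\le1$. In particular $|E|\le1$ everywhere, and $|E(x)|\le|x|$ on the support of $s$.

Apply this filter to the observations of $\vartheta$, and let $U_t\ge P_t$ be its risk. The term of $U_t$ that is linear in $\delta$ is
$$\frac{\delta\omega}\pi\,\mathrm{Re}\int s(x)\overline{E(x)}\Big(a(x)E(x+2)e^{2i\omega t}+a(-x)E(x-2)e^{-2i\omega t}\Big)dx .$$
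This is a sinusoid of amplitude at most $2\delta\omega I_3/\pi$. Since $sa^2$ is bounded, the quadratic term is $O(\delta^2\omega)$. So for some phase $\varphi$ and some $\beta\in[0,I_3]$,
$$U_t/P^0=1+\delta\beta\cos(2\omega t+\varphi)+O(\delta^2).$$

Conversely, the coefficients of the optimal filter for $\vartheta_t$ have squared norm at most $P_t$. Apply that filter to the observations of $\vartheta^0$. By Parseval's identity and the boundedness of $sa^2$, its root mean square error changes by $O(\delta)(\sqrt\omega+\sqrt{P_t})$. Hence $P_t\ge P^0(1-O(\delta))$.

It follows that $(U_t-P_t)/P^0$ lies in $[0,O(\delta)]$. By (11), its mean is $O(\delta^2)$. Therefore
$$\big\langle(P/P^0-1)^2\big\rangle\le\tfrac12\delta^2I_3^2+O(\delta^3).$$
Expanding the square root gives
$$\langle\sqrt P\rangle\ge\sqrt{\frac{2\omega}\pi}\Big(1+\delta^2\big(\tfrac14I_0-\tfrac1{16}I_3^2\big)-O(\delta^3)\Big).\tag{12}$$

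**Conclusion.** Dividing (12) by (10),
$$\frac{\langle\sqrt P\rangle}{\langle v\rangle^{1/3}}\ge\Big(\frac{12}{\pi^2}\Big)^{1/6}\big(1+\delta^2\Psi-O(\delta^3)\big),\qquad\Psi=\frac{3I_2^2-I_3^2}{16}-\frac{I_1-I_0}4.\tag{13}$$

Choose the least $n\ge n_0$ with $(1+\eta)^2\langle v\rangle\le\Phi/T$. Then $n=\Theta(\tau)=o(T)$, and equality holds asymptotically. Lemma 11.1 applies with $A=1$ if $\psi=0$. For general $\psi$, it applies with any given $A>1$ once $\delta$ is small. Letting $\eta\downarrow0$ shows that $c_1(A)$ is at least the right side of (13). By Cauchy–Schwarz, $c_2(A)$ is at least its square.

Taking $\psi=0$ and $\delta\downarrow0$ completes Theorem 4.1.

For Theorem 4.2, take $\psi(x)=\frac{x+2}{x+1}\mathbf 1(x\ge x_0)$ with $x_0>-1$. As $x_0\downarrow-1$, both $(I_1-I_0)/4$ and $I_2$ tend to $\int_{-1}^1(1-x)(x+2)^2dx=6$. Also $I_3$ tends to $\int_{-1}^1(1-x)(x+2)\,dx=\frac{10}3$. Thus
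$$\Psi\to\frac{108-100/9}{16}-6=\frac1{18}>0 .$$
Fix $x_0$ with $\Psi>0$, and then take $\delta$ small. The right side of (13) is then strictly larger than $(12/\pi^2)^{1/6}$. ∎
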